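# Dimension-Dependent Precision Limits of Hamiltonian Learning in Large Uncalibrated Registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unknown state preparation and measurement (SPAM) errors leave a gauge freedom in the generator of a quantum processor. Positivity of the noise restrains this freedom. For a fixed number of qubits it leads, at regular references, to a precision exponent of 1/2 or 1/4. Here we determine the precision uniformly in the number of qubits. We consider two-local Markovian dynamics on a bounded-degree graph, unknown product SPAM channels, and trusted single-qubit gates. The reference must satisfy an edge-by-edge regularity condition, which includes nondegenerate single-qubit noise. We show that the least expected length of a uniformly valid confidence interval for any generator coefficient is given by a convex program for a gauge field. This law holds up to constant factors independent of the register size and of the total evolution time $T$, and up to an additive term, the rate of weak errors on the target edge. For periodic regular references whose weak rates vanish, exactly four rates occur in the large-register limit: $T^{-1/4}$, $T^{-1/3}$, $(\log T/T)^{1/2}$, and $T^{-1/2}$. One explicit edge generator realizes them on an isolated pair, a chain, a square lattice, and a cubic lattice, respectively. In this model, protocols with bounded shot duration that read out a fixed neighborhood of the coupling improve on $T^{-1/4}$ by at most logarithmic factors.

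## I. INTRODUCTION

The couplings of a quantum processor have to be measured while they are embedded in a large interacting register. With calibrated probes, the surrounding qubits are a manageable complication. Local terms can be recovered from local observables [1], and local Hamiltonians and Lindbladians can be learned with nearly optimal resources [2–6].

The probes, however, are not perfectly calibrated. Unknown SPAM errors introduce a gauge freedom, familiar from gate-set tomography and Pauli-noise learning [7, 8]. Flammia, Sinha, and Tong classified the gauge-invariant coefficients of local Lindbladians and learned them efficiently [9]. They also showed that positivity identifies further coefficients, and left open how to learn those. Xu, Liu, and Chen characterized the learnable combinations of coefficients and first-order learnability near a coherent target [10].

Pan *et al.* [11] turned this into a question about error bars. At regular references they found a dichotomy. Either $N$ shots give intervals of length $N^{-1/2}$, or a gauge direction escapes positivity at first order and the rate is $N^{-1/4}$. These rates hold up to logarithms, and the lower bound assumes a unital mixing reference. The constants depend on the register size, except for a pair that is decoupled from all other qubits. Pan *et al.* asked which data suffice in large registers. How precisely, then, can one coupling be known when it belongs to an extended interacting system?

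Here we answer this question for two-local generators and product SPAM channels, at references that are regular on every edge (Sec. III). The key observation is that neighboring edges share qubits and hence share gauge parameters. Positivity on one edge can lock the gauges of its two qubits together. A gauge transformation that moves the target must then spread through the register, and every edge it reaches contributes evidence against it. We prove that the optimal interval length is the largest target displacement available to a gauge field of bounded total cost. For exactly sparse noise this cost is a quadratic stiffness plus a quartic term, as in a critical Ginzburg–Landau functional. The bounds contain no logarithmic loss and require neither unitality nor mixing.

The law has three consequences (Sec. IV). First, the dichotomy describes only the limit of long experiments on a fixed register. Large periodic registers with regular, exactly sparse noise fall into four classes, set by the dimension of a gauge zero mode. Second, in an explicit model the precision on any bounded-degree graph solves a self-consistency equation for the resolvent of the graph Laplacian. An error bar $x$ costs time $x^{-4}$ on an isolated pair, $x^{-3}$ on a long chain, and $x^{-2}$ on a large cubic lattice. Third, with shots of bounded duration this gain requires reading out qubits at a polynomially growing distance from the coupling.

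## II. PHYSICAL MODEL AND INFERENCE PROBLEM

We use the experiments and the notion of precision of Ref. [11], with two changes suited to large registers. The SPAM budget is imposed per qubit, and the resource is total evolution time.

### A. Local dynamics and experimental resources

Place $n$ qubits on a simple graph $\Gamma$ whose degrees lie between 1 and $\Delta$. In the Pauli basis, a generator has the canonical form

$$\mathcal L(\rho)=-i[H,\rho]+\sum_{a,b\ne I}C_{ab}\big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\big),\qquad H=\tfrac12\sum_{a\neq I} h_aP_a. \tag{1}$$

It is physical when the Kossakowski matrix $C$ is positive semidefinite. A *model* $M=(\mathcal L,A,B)$ consists of a generator and product SPAM channels $A=\bigotimes_jA_j$ and $B=\bigotimes_jB_j$ with

$$\mathcal L=\sum_e\mathcal L_e,\qquad \|\mathcal L_e\|_\diamond\le1,\qquad \|A_j-\mathrm{id}\|_\diamond+\|B_j-\mathrm{id}\|_\diamond\le\varepsilon<1. \tag{2}$$

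Each $\mathcal L_e$ is an arbitrary physical generator on the two qubits of the edge $e$. We put $l=1-\varepsilon$. The target $f$ is any one coefficient $h_a$, $\operatorname{Re}C_{ab}$, or $\operatorname{Im}C_{ab}$ (the last with $a\ne b$) whose labels are supported in an edge $o$.

A shot prepares a product state, applies $A$, evolves under $\mathcal L$, applies $B$, and makes a product measurement. Finitely many instantaneous trusted single-qubit gates may be inserted anywhere between $A$ and $B$. A protocol consists of a finite number of adaptively chosen shots whose durations sum to at most $T$ on every run. Calibration shots of zero duration are free.

### B. Gauge fields and confidence intervals

Let $\mathcal D_j$ replace qubit $j$ by the maximally mixed state. A *gauge field* $\theta\in\mathbb R^n$ defines

$$S_\theta=\bigotimes_j\big[\mathcal D_j+e^{\theta_j}(\mathrm{id}-\mathcal D_j)\big]. \tag{3}$$

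This map commutes with single-qubit gates. Hence $(\mathcal L,A,B)$ and $(S_\theta\mathcal LS_\theta^{-1},S_\theta A,BS_\theta^{-1})$ give identical data [9]. For $e=\{i,j\}$ we write $\theta_e=(\theta_i,\theta_j)$.

Fix $0<\alpha<1/2$. An interval $\mathcal I$ is *uniformly valid* if it contains $f(M)$ with probability at least $1-\alpha$ in every model. The optimal precision at a reference model $M_0$ is

$$\mathcal W(T)=\inf\ \mathbb E_0|\mathcal I|, \tag{4}$$

where the infimum runs over all protocols and all uniformly valid intervals. For vectors and matrices, $|\cdot|$ denotes the Euclidean or Frobenius norm.

## III. A VARIATIONAL LAW FOR PRECISION

### A. Regular references

Let $C_e(\theta)$ be the Kossakowski matrix of $S_\theta\mathcal L_{0,e}S_\theta^{-1}$, and let $C_e=C_e(0)$. On each edge, designate a set of weight-two Pauli labels as *weak*. Let $\Pi_e$ project onto these labels, and let $\xi_e=\operatorname{tr}\Pi_eC_e$ be their total rate. The case $\xi_e=0$ describes errors that are absent from the reference.

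For $c>0$, we call the reference *$c$-regular* if $\|\mathcal L_{0,e}\|_\diamond\le1-c$ on every edge and the weak labels can be chosen so that:

(i) $(S_\theta A_0,B_0S_\theta^{-1})$ is an admissible pair of SPAM channels whenever $\|\theta\|_\infty\le c$.

(ii) $C_e\succeq c\,(I-\Pi_e+\xi_e\Pi_e)$ on every edge.

(iii) $c|\theta_e|^2\le\xi_e+|C_e(\theta)\Pi_e|^2$ on every edge whenever $\|\theta\|_\infty\le\log(1/l)$.

Condition (i) leaves room in the SPAM budget. Condition (ii) gives the noise on an edge two scales, with all single-qubit errors on the larger one. Condition (iii) says that, unless the weak rate is appreciable, a gauge transformation creates first-order correlations with a weak error. Each condition is checked on one qubit or one edge. They restrict only the reference, and coverage is still required over all models.

### B. The precision law

Define the first-order changes of the weak block and of the target,

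$$D_e(\theta)=\partial_s\,\Pi_eC_e(s\theta)\Pi_e\big|_{s=0},\qquad \ell(\theta)=\partial_s\,f(S_{s\theta}\mathcal L_0S_{s\theta}^{-1})\big|_{s=0}. \tag{5}$$

These are edgewise versions of the linear maps of Ref. [11]. Put

$$\varphi_e(\theta)=|D_e(\theta)|+|\theta_e|^2,\qquad 
\Omega(\delta)=\max\Big\{\ell(\theta):\sum_e\big(\varphi_e(\theta)-\xi_e\big)_+^2\le\delta^2\Big\}, \tag{6}$$

and

$$\mathcal R(T)=T^{-1/2}+\xi_o+\Omega(T^{-1/2}). \tag{7}$$

Equation (6) is a convex program with one variable per qubit.

**Theorem 1 (Precision at every register size).** *There is a constant $K=K(\Delta,\varepsilon,\alpha,c)$ such that the following hold for every graph, target, $c$-regular reference, and $T\ge1$.*

*(a) Every adaptive protocol and every uniformly valid interval obey $\mathbb E_0|\mathcal I|+\xi_o\ge\mathcal R(T)/K$.*

*(b) There is a uniformly valid interval with $\mathbb E_0|\mathcal I|\le K\mathcal R(T)$. It uses at most $KT$ nonadaptive shots and no gates during the evolution. Only its classical processing depends on the reference.*

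*(c) If $n\le T$, one uniformly valid interval, chosen without knowing the reference, satisfies the bound in (b) at all $c$-regular references whose weak rates vanish.*

In particular, $\mathcal W(T)\asymp\mathcal R(T)$ when $\xi_o=0$, where $\asymp$ denotes equality up to factors independent of $n$ and $T$. Appendices B and C give the proof.

In words, a gauge field needs noise of order $\varphi_e(\theta)$ on edge $e$ to remain physical. The reference supplies $\xi_e$. The remainder must be added, and the added noise becomes visible when its sum of squares exceeds $1/T$.

When all $\xi_e$ vanish, the constraint is equivalent, up to constants, to

$$\sum_e|D_e(\theta)|^2+\sum_j\theta_j^4\le\frac1T. \tag{8}$$

At fixed $n$ and large $T$, this gives $T^{-1/4}$ if $\ell$ is nonzero on $\bigcap_e\ker D_e$, and $T^{-1/2}$ otherwise. That is the criterion of Ref. [11]. In a large register the quadratic form can have many small eigenvalues, and its kernel alone no longer decides the rate.

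## IV. PHYSICAL REALIZATIONS

In Secs. IV A and IV B, the reference edge terms have norm at most $1/2$, and every $A_{0,j}$ and $B_{0,j}$ equals $(1-\varepsilon/6)\,\mathrm{id}+(\varepsilon/6)\mathcal D_j$. These channels use half of the budget and satisfy (i). Constants may depend on the fixed parameters of each model. The proofs are in Appendix D.

### A. Single-qubit noise

**Corollary 1.** *Suppose that the dissipator of each reference edge term is a sum of two single-qubit dissipators with Kossakowski matrices at least $\lambda I$. Suppose also that each edge carries a two-qubit Hamiltonian coefficient of magnitude at least $J$, where $\lambda,J>0$. Then the reference is regular with vanishing weak rates, and $\mathcal W(T)\asymp T^{-1/2}$ for every Hamiltonian coefficient.*

The intervals remain valid when the true noise has two-qubit components. For these references, couplings that are identified through positivity can therefore be learned at the standard rate in a register of any size.

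### B. Noise that locks neighboring gauges

The *locked model* has the same term on every edge. Its Hamiltonian is $hZZ/2$ with $h\ne0$. Its Kossakowski matrix has diagonal $\xi/4$ on the weak labels $XY,YX,XZ,ZX$ and diagonal $\lambda$ on the other eleven labels. Its only off-diagonal entries are

$$C_{XI,YZ}=C_{IX,ZY}=k,\qquad 0<|k|<\lambda, \tag{9}$$

with $k$ real, and their transposes. The first of these correlations is the one used in Ref. [11], and the second is its mirror image. For the target $h_{ZZ}$ on $o=\{i,j\}$ and any edge $e=\{i',j'\}$, we find

$$|D_e(\theta)|=\tfrac{|k|}{\sqrt2}\,|\theta_{i'}-\theta_{j'}|,\qquad \ell(\theta)=k(\theta_i+\theta_j). \tag{10}$$

The stiffness in Eq. (8) is thus the graph Laplacian $-\nabla^2$. Let $g(\mu)=[(-\nabla^2+\mu)^{-1}]_{ii}$, and define $\Lambda_d(T)$ by Table I.

TABLE I. The four precision classes.

| $d$ | $0$ | $1$ | $2$ | $3\le d\le\infty$ |
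|---|---|---|---|---|
| $\Lambda_d(T)$ | $T^{-1/4}$ | $T^{-1/3}$ | $(\log T/T)^{1/2}$ | $T^{-1/2}$ |

**Theorem 2 (Resolvent law).** *For the locked model there is $\xi_*>0$ such that, on every graph of degree at most $\Delta$, for $0\le\xi\le\xi_*$ and $T\ge2$,*

$$\mathcal W(T)\asymp\sqrt{\mu_T}+\sqrt\xi,\qquad\text{where}\quad T\mu_T=g(\mu_T). \tag{11}$$

*On the torus $(\mathbb Z/L\mathbb Z)^d$ with $L\ge3$ and $n=L^d$, this becomes*

$$\mathcal W(T)\asymp(nT)^{-1/4}+\Lambda_d(T)+\sqrt\xi. \tag{12}$$

The three terms come from the uniform gauge mode, the long-wavelength modes, and the noise background. On a chain, the rate $T^{-1/3}$ holds for $T\le\min\{n^3,\xi^{-3/2}\}$, so it does not require exactly vanishing error rates.

A related dependence on dimension is known in classical estimation from noisy differences, where the variance is an effective resistance to an anchored node [12]. Here no qubit is anchored, and the quartic term takes over that role.

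Equation (11) also applies to registers that exhaust an infinite graph, since $g$ then converges pointwise. If the limit obeys $g(\mu)\asymp\mu^{d_s/2-1}$ with spectral dimension $d_s<2$, the large-register rate at $\xi=0$ is $T^{-1/(4-d_s)}$. The Sierpiński graph has $d_s=\log9/\log5$ [13], which gives an irrational precision exponent.

The improvement over $T^{-1/4}$ needs distant data.

**Corollary 2 (Local readout).** *Take the locked model with $\xi=0$ on a $d$-dimensional torus, and $T\ge2$. Suppose that every shot lasts at most $t_0$ and that only qubits within distance $r$ of $o$ are read out. Then every uniformly valid interval obeys*

$$\mathbb E_0|\mathcal I|\ge K^{-1}\big[(r+\log T)^d\,T\big]^{-1/4}, \tag{13}$$

*with $K$ independent of $n$, $r$, and $T$.*

On a long chain, such a protocol must reach a distance of order $T^{1/3}$ to be optimal.

### C. Classification of periodic registers

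Let $\mathbb Z^d$ act freely on an infinite graph $\Gamma_\infty$ with finitely many orbits of sites and edges. Assign edge terms and SPAM channels periodically, and consider the registers $\Gamma_L=\Gamma_\infty/(L\mathbb Z)^d$.

An edge $\{i,j\}$ is *locking* if $\ker D_e$ is a line $\theta_j=r_{ij}\theta_i$ with $r_{ij}\neq0$. A *cluster* is a connected component of the graph of locking edges in $\Gamma_\infty$, and may be a single site. It is *soft* if it supports a bounded field $\psi\ne0$ with $D_e(\psi)=0$ for all $e$. It is *active* if, in addition, $\ell(\psi)\ne0$. Its *dimension* is the rank of the group of translations that preserve it.

**Theorem 3 (Four precision classes).** *Take a periodic regular reference whose weak rates vanish, and any target. Let $d_*$ be the least dimension of an active cluster, with $d_*=\infty$ if there is none. For every $T\ge2$ and all sufficiently large $L$, depending on $T$,*

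$$\mathcal W(T)\asymp\Lambda_{d_*}(T). \tag{14}$$

All four classes occur. The locked model has $d_*=0$ on disjoint pairs and $d_*=d$ on $\mathbb Z^d$.

## V. STATISTICAL BOUNDS AND MEASUREMENT PROCEDURES

### A. A lower bound for adaptive experiments

The lower bound compares two models, as is standard for confidence intervals [14]. Following Ref. [11], the alternative is a gauge transformation with depolarizing noise added to restore positivity. Here both vary from edge to edge.

We need the information about the added noise to be bounded by its sum of squares. The usual bound for signals in the Lindblad span [15] does not give this, because the added jumps may be absent from the reference. Lemma 1 instead expresses the perturbation as a reweighting of the single-qubit noise events that are already present. This combines the classical-simulation method of metrology [16] with integration by parts on trajectories in the spirit of Bismut [17].

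### B. Attaining the law

The measurement protocol is that of classical shadows [3, 18]. A *round* has one shot of a fixed short duration $\tau$ and one of duration zero. In each shot, every qubit receives an independent uniformly random Pauli eigenstate and Pauli measurement basis. Both SPAM channels are twirled with independent single-qubit Cliffords.

The dual of Eq. (6) assigns a weight to the positivity constraint on every edge. Summing these constraints bounds the target by one linear and one quadratic functional of the measured means. We estimate these functionals directly, which avoids a union bound over edges.

The construction adapts three known ideas: estimators obtained by duality from a modulus of continuity [19], estimation of quadratic functionals from independent samples [20], and inversion of a short-time series at a fixed duration [2].

## VI. DISCUSSION

We have shown that, at regular references, the precision of a local coefficient is governed by a gauge field on the whole register. The same edge generator can have four different precision laws, depending only on the graph. Distant qubits help by constraining the calibration of the target qubits through a chain of positivity conditions.

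The result does not contain the fixed-size theorem of Ref. [11], which also allows correlated SPAM channels, nonlocal generators, and kernels that are not spanned by Pauli labels. Our constants are not optimized and deteriorate as $c\to0$. Part (c) of Theorem 1 uses a fitting step that we have not shown to be computationally efficient.

Three questions remain. Does the law survive correlated SPAM errors? Can an interval adapt to unknown, inhomogeneous weak rates? Do terms on three or more qubits produce further precision classes?

## Appendix A: Gauge transformations and canonical quantities

In all appendices, $K$ denotes a constant that may change from line to line and depends only on the parameters allowed in the statement being proved. The same holds for $O(\cdot)$. We put $\delta=T^{-1/2}$.

### 1. Edge blocks

A Hermiticity-preserving map has a unique expansion $\mathcal X=\sum_{a,b}\chi_{ab}P_a(\cdot)P_b$. Let $\mathcal X^e$ be the matrix of the $\chi_{ab}$ with both labels supported in $e$, with $\chi_{II}$ replaced by zero.

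For a generator, $\chi_{ab}=C_{ab}$ when $a,b\ne I$, and $h_a=-2\operatorname{Im}\chi_{aI}$. Thus $f$ is a linear function of $\mathcal L^o$. Only terms that meet $e$ contribute to $\mathcal L^e$, and only $\mathcal L_e$ contributes to its columns of weight two.

On one qubit, the four maps $P_a(\cdot)P_b$ with $P_aP_b\propto P$ span the maps that send each Pauli $Q$ to a multiple of $PQ$. Conjugation by $S_\theta$ preserves this space, and fixes it pointwise when $P=I$. It therefore fixes label pairs with $a_j=b_j$ and mixes the other pairs among themselves.

Consequently, $(S_\theta\mathcal XS_\theta^{-1})^e$ is linear in $\mathcal X^e$, depends smoothly on $\theta_e$ alone, and has the same diagonal as $\mathcal X^e$.

### 2. The $ZZ$ sector

Define the single-qubit maps

$$\mathsf a=\{Z,\cdot\},\quad \mathsf b=i(X\cdot Y-Y\cdot X),\quad \mathsf c=-i[Z,\cdot],\quad \mathsf d=X\cdot Y+Y\cdot X.$$

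The maps $\mathsf c$ and $\mathsf d$ act within the span of $X,Y$ and annihilate $I,Z$, so they are gauge invariant. The other two annihilate $X,Y$ and obey $\mathsf a(I)=-\mathsf b(I)=2Z$ and $\mathsf a(Z)=\mathsf b(Z)=2I$. Conjugation therefore gives

$$\mathsf a\mapsto\mathsf a\cosh\theta-\mathsf b\sinh\theta,\qquad \mathsf b\mapsto\mathsf b\cosh\theta-\mathsf a\sinh\theta.$$

In Eq. (1), the coefficients with product label $ZZ$ multiply the following maps, where juxtaposition denotes a tensor product.

| Coefficient | Map |
|---|---|
| $h_{ZZ}$ | $(\mathsf{ac}+\mathsf{ca})/4$ |
| $\operatorname{Im}C_{ZI,IZ}$ | $(\mathsf{ac}-\mathsf{ca})/2$ |
| $\operatorname{Re}C_{XI,YZ}$, $\operatorname{Re}C_{YI,XZ}$ | $(\mathsf{da}\mp\mathsf{bc})/2$ |
| $\operatorname{Re}C_{IX,ZY}$, $\operatorname{Re}C_{IY,ZX}$ | $(\mathsf{ad}\mp\mathsf{cb})/2$ |
| $\operatorname{Im}C_{XX,YY}$, $\operatorname{Im}C_{XY,YX}$ | $(\mathsf{bd}\pm\mathsf{db})/2$ |

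The diagonal dissipator of the locked model is gauge invariant. The rest is $\frac h4(\mathsf{ac}+\mathsf{ca})+\frac k2(\mathsf{da}-\mathsf{bc}+\mathsf{ad}-\mathsf{cb})$. Conjugating it and reading off coefficients gives

$$\begin{aligned}
h_{ZZ}(\theta)&=\tfrac h2(\cosh\theta_i+\cosh\theta_j)+k(\sinh\theta_i+\sinh\theta_j),\\
C_{XY,YX}(\theta)&=\tfrac{ik}2(\sinh\theta_j-\sinh\theta_i),\\
C_{XX,YY}(\theta)&=-\tfrac{ik}2(\sinh\theta_i+\sinh\theta_j),\\
C_{YI,XZ}(\theta)&=\tfrac k2(\cosh\theta_j-\cosh\theta_i)-\tfrac h4\sinh\theta_i,\\
C_{IY,ZX}(\theta)&=\tfrac k2(\cosh\theta_i-\cosh\theta_j)-\tfrac h4\sinh\theta_j.
\end{aligned}\tag{A1}$$

## Appendix B: Proof of the lower bound

### 1. Information in an adaptive experiment

**Lemma 1 (Adaptive comparison).** *Let $M_0$ be $c$-regular, and let $\mathcal V=\sum_e\mathcal V_e$ have physical edge terms of norm at most $c$. For every protocol, the outcome laws of $M_0$ and $(\mathcal L_0+\mathcal V,A_0,B_0)$ differ in total variation by at most $K(T\sum_e\|\mathcal V_e\|_\diamond^2)^{1/2}$.*

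*Proof.* Put $\mathcal L=\mathcal L_0+u\mathcal V$ for $0\le u\le1$, and $v_j=\sum_{e\ni j}\|\mathcal V_e\|_\diamond$. We show that a shot of duration $t$ has Fisher information about $u$ at most $Kt\sum_jv_j^2$.

This suffices. The scores of successive shots are martingale increments, so the total score has second moment at most $KT\sum_jv_j^2$. The total variation is at most the integral over $u$ of the mean absolute score.

*Unraveling.* Move all gates to the end of the shot. This conjugates $\mathcal L$ and $\mathcal V$ by piecewise constant product unitaries, which preserves the edge norms and each $\mathcal D_j$.

By (ii), $\mathcal L=\mathcal K+\zeta\sum_j(\mathcal D_j-\mathrm{id})$ with $\mathcal K$ physical and $\zeta=4c$. By (i), $B_0=B'\mathcal N$ for a channel $B'$, where $\mathcal N=\bigotimes_j[(1-p)\mathrm{id}+p\mathcal D_j]$ and $p=1-e^{-c}$. The shot thus ends with a fixed measurement of $\mathcal N(\rho_t)$. The derivative $\sigma=\partial_u\rho$ obeys

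$$\dot\sigma=\mathcal L\sigma+\mathcal V\rho,\qquad\sigma_0=0. \tag{B1}$$

Let $y=(y_1,y_2)$ range over pairs of the six Pauli eigenstates. The maps $\mathcal J_y(\rho)=\frac1{18}\langle y_1|\rho|y_1\rangle\,|y_2\rangle\langle y_2|$ form an instrument with sum $\mathcal D$. For single-qubit Paulis $R,Q$, including the identity,

$$E_{RQ}:=\tfrac12R\operatorname{Tr}(Q\,\cdot)=\sum_y\gamma_{RQ}(y)\mathcal J_y,\qquad 
\gamma_{RQ}(y)=3^{\operatorname{wt}R+\operatorname{wt}Q}\langle y_1|Q|y_1\rangle\langle y_2|R|y_2\rangle. \tag{B2}$$

Note that $|\gamma_{RQ}|\le9$. Give each qubit a Poisson clock of rate $\zeta$. At each ring apply the instrument to that qubit, and between rings evolve under $\mathcal K$. The normalized conditional state $\varrho_t$ has mean $\rho_t$.

*Words.* A word $W$ is a tensor product of maps $E_{R_jQ_j}$, with $(R_j,Q_j)\ne(I,I)$, on a set of $|W|$ sites and of identity maps elsewhere. Words form a real basis of the Hermiticity-preserving maps.

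Call $W$ *null* if some $R_j\neq I$. Null words annihilate the trace. The other words give the linearly independent functionals $\operatorname{Tr}\circ W=\operatorname{Tr}(Q\,\cdot)$. Hence the null words span exactly the trace-annihilating maps.

For a null word with $|W|=1$, let $F(W)$ be its support. For $|W|\ge2$, let $F(W)$ be its support with one site having $R_j\ne I$ removed. Then $|F(W)|\ge|W|/2$. For $j\in F(W)$, replacing the factor at $j$ by the identity gives a word $W\setminus j$ that is null or empty.

*A representation of the derivative.* Fix a rate $\omega$, chosen below. Define a random scalar $s$ and a random combination $\mathcal X=\sum_Wx_WW$ of null words, both initially zero. Between rings, $s$ is constant and

$$\dot{\mathcal X}=[\mathcal L,\mathcal X]+\mathcal V-\omega\sum_W|F(W)|\,x_WW. \tag{B3}$$

The right side annihilates the trace. At a ring on site $j$ with result $y$, add

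$$\frac\omega\zeta\sum_{W:\,j\in F(W)}x_W\,\gamma_{R_jQ_j}(y)\,(W\setminus j) \tag{B4}$$

to $s\,\mathrm{id}+\mathcal X$. The coefficients grow at most exponentially in the number of rings, so all moments are finite.

By Eq. (B2), the jumps compensate the last term of Eq. (B3):

$$\frac d{dt}\mathbb E[(s+\mathcal X)\varrho]
=\mathbb E\Big[\dot{\mathcal X}\varrho+(s+\mathcal X)\mathcal L\varrho+\omega\sum_W|F(W)|x_WW\varrho\Big]
=\mathcal L\,\mathbb E[(s+\mathcal X)\varrho]+\mathcal V\rho.$$

Comparison with Eq. (B1) gives $\sigma_t=\mathbb E[(s_t+\mathcal X_t)\varrho_t]$.

*Second moments.* For $\kappa\ge1$, define

$$\nu_{ij}=\sum_{W\ni i,j}\kappa^{|W|}|x_W|,\qquad \nu_j=\nu_{jj},\qquad \nu_j'=\sum_i\nu_{ij}\ge\nu_j,\qquad U=\sum_j\nu_j^2.$$

The commutator $[\mathcal L_e,W]$ vanishes unless $e$ meets $W$. Otherwise it is a combination of words supported in $e\cup\operatorname{supp}W$. These have size at most $|W|+1$, and their absolute coefficients sum to at most an absolute constant $c_0$. Enlarge $c_0$ so that the absolute coefficients of $\mathcal V_e$ sum to at most $c_0\|\mathcal V_e\|_\diamond$. Almost everywhere between rings,

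$$\dot\nu_j\le-\tfrac\omega2\nu_j'+c_0\kappa\Delta\,\nu_j'+c_0\kappa\sum_{i\sim j}\nu_i+c_0\kappa^2v_j.$$

The second term comes from words that already contain $j$, and the third from words that acquire $j$.

A ring at $i$ increases $\nu_j$ by at most $\beta\nu_{ij}$, where $\beta=9\omega/(\zeta\kappa)$. Since $\nu_{ij}\le\nu_j$, rings increase $\nu_j^2$ at an expected rate of at most $\zeta(2\beta+\beta^2)\nu_j\nu_j'$.

Choose $\omega=16c_0\kappa\Delta$, which makes $\beta$ independent of $\kappa$. Then choose $\kappa\ge9/\sqrt p$ so large that $\zeta(2\beta+\beta^2)\le\omega/4$. Using $\sum_j\sum_{i\sim j}\nu_i\nu_j\le\Delta U$, we obtain

$$\frac d{dt}\mathbb EU\le\mathbb E\Big[-\tfrac{5\omega}8\sum_j\nu_j\nu_j'+\tfrac\omega8U+2c_0\kappa^2\sum_j\nu_jv_j\Big]\le-\tfrac\omega4\,\mathbb EU+K\sum_jv_j^2. \tag{B5}$$

Only null words of size one change $s$. Each jump of $s$ has conditional mean zero, because $\operatorname{Tr}(W\varrho)=0$, and has size at most $\beta\nu_j$. Thus $s$ is a martingale, and

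$$\mathbb Es_t^2\le\zeta\beta^2\int_0^t\mathbb EU\le\frac\omega4\int_0^t\mathbb EU. \tag{B6}$$

*Readout.* Implement $\mathcal N$ by applying the instrument to each qubit independently with probability $p$, and call the resulting state $\varrho_{\rm out}$. Put $\pi_I=1$ and $\pi_R=1-p$ for $R\ne I$. Let $\hat\gamma_W=\prod_{j\in W}\pi_{R_j}\gamma_{R_jQ_j}(y_j)/p$ if the instrument is applied on every site of $W$, and $\hat\gamma_W=0$ otherwise.

Conditionally on the past, $\mathbb E[\hat\gamma_W\varrho_{\rm out}]=\mathcal NW\varrho_t$ and $\mathbb E\hat\gamma_W^2\le\kappa^{2|W|}$. Taking traces shows that $\hat\gamma_W$ has mean zero for null $W$. The same holds for $\hat\gamma_W\hat\gamma_{W'}=\hat\gamma_{WW'}$ when the null words $W,W'$ are disjoint. Overlapping pairs are bounded by the Cauchy–Schwarz inequality.

For $\Sigma=s_t+\sum_Wx_W\hat\gamma_W$, Eqs. (B5) and (B6) now give

$$\mathbb E[\Sigma\varrho_{\rm out}]=\mathcal N\sigma_t,\qquad \mathbb E\Sigma^2\le\mathbb Es_t^2+\mathbb EU_t\le Kt\sum_jv_j^2.$$

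The first identity says that the score of the shot is the conditional mean of $\Sigma$ given its outcome. The second therefore bounds the Fisher information. ∎

### 2. Physical alternatives and Theorem 1(a)

Suppose that the outcome laws of $M_0$ and a model $M_1$ are within total variation $(1-2\alpha)/2$. Under $M_0$, a uniformly valid interval then contains both targets with probability at least $(1-2\alpha)/2$. Hence

$$\mathbb E_0|\mathcal I|\ge\tfrac12(1-2\alpha)\,|f(M_1)-f(M_0)|. \tag{B7}$$

First add to $\mathcal L_{0,o}$ a small constant times $\delta$ times a fixed physical generator that changes $f$. One of the Hamiltonian $P_a$ and the jump operators $P_a$, $P_a+P_b$, $P_a+iP_b$ does so. Lemma 1 and Eq. (B7) give $\mathbb E_0|\mathcal I|\ge\delta/K$.

Next, write a vector as $x=y+z$ with $z=\Pi_ex$. The matrix $C_e(\theta)-C_e$ has norm $O(|\theta_e|)$, and its weak block has norm $O(\varphi_e(\theta))$. For small $|\theta_e|$, condition (ii) gives

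$$x^\dagger C_e(\theta)x\ge\tfrac c2|y|^2-K|\theta_e||y||z|+(c\xi_e-K\varphi_e)|z|^2\ge(c\xi_e-K_0\varphi_e)|z|^2$$

for a constant $K_0$. Therefore, for $q_e\ge0$,

$$c\xi_e+q_e\ge K_0\varphi_e(\theta)\quad\Longrightarrow\quad C_e(\theta)+q_eI\succeq0. \tag{B8}$$

Let $\theta$ attain $\Omega(\delta)$, and put $v_e=(\varphi_e(\theta)-\xi_e)_+$. Then $\|v\|_2\le\delta$ and $|\theta_e|^2\le\xi_e+\delta\le K$. For a small constant $s\le\min\{1,c/K_0\}$, set $q_e=K_0sv_e$. Since $\varphi_e(s\theta)\le s(\xi_e+v_e)$, Eq. (B8) applies to $s\theta$.

Let $\mathcal V_e=16q_e(\mathcal D_i\mathcal D_j-\mathrm{id})$ for $e=\{i,j\}$. This generator has Kossakowski matrix $q_eI$ and commutes with every $S_\theta$. For sufficiently small $s$, condition (i) and the norm margin show that

$$M_1=\big(S_{s\theta}(\mathcal L_0+\mathcal V)S_{s\theta}^{-1},\ S_{s\theta}A_0,\ B_0S_{s\theta}^{-1}\big)$$

is a model. It gives the same data as $(\mathcal L_0+\mathcal V,A_0,B_0)$. Lemma 1 bounds the total variation by $Ks$, so Eq. (B7) applies for small $s$.

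The target moves by $s\Omega(\delta)+O(\xi_o+\delta)$. Thus $\Omega(\delta)\le K(\mathbb E_0|\mathcal I|+\xi_o+\delta)$. Together with $\delta\le K\mathbb E_0|\mathcal I|$, this proves (a). ∎

## Appendix C: Proof of the upper bounds

### 1. A dual certificate

Write $\Omega(\delta)$ as the maximum of $\ell(\theta)$ subject to $\varphi_e(\theta)\le\xi_e+v_e$ and $\|v\|_2\le\delta$. The constraints hold strictly at $\theta=0$ with small positive $v$. Lagrange duality therefore supplies $w_e\ge0$ with

$$\Omega(\delta)=r_0+\delta\|w\|_2+\sum_ew_e\xi_e,\qquad r_0=\sup_\theta\Big[\ell(\theta)-\sum_ew_e\varphi_e(\theta)\Big]\ge0. \tag{C1}$$

Now $w_e|D_e(\theta)|$ is the maximum of $\operatorname{tr}Y_eD_e(\theta)$ over Hermitian $Y_e=\Pi_eY_e\Pi_e$ with $|Y_e|\le w_e$. These matrices range over a compact convex set, and the resulting objective is linear in $Y$ and concave in $\theta$. The minimax theorem gives one choice of the $Y_e$ for which, after also replacing $\theta$ by $-\theta$,

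$$\Big|\ell(\theta)-\sum_e\operatorname{tr}Y_eD_e(\theta)\Big|\le r_0+\sum_ew_e|\theta_e|^2\qquad\text{for all }\theta. \tag{C2}$$

From now on increase $w_o$ by one. Equation (C2) still holds, and

$$r_0+\delta\|w\|_2+\sum_ew_e\xi_e\le\mathcal R(T). \tag{C3}$$

### 2. An inequality for every model

Clifford twirling turns $A_j$ and $B_j$ into depolarizing channels with gains $a_j,b_j\in[l,1]$ [11, Appendix A 2]. Write $\bar A,\bar B$ for their products, and $G=\bar B\mathcal L\bar B^{-1}$. For any model define

$$\theta_j=\log(b_{0,j}/b_j),\qquad V=\bar B_0^{-1}(G-G_0)\bar B_0.$$

Then $\|\theta\|_\infty\le\log(1/l)$ and $\mathcal L=S_\theta(\mathcal L_0+V)S_\theta^{-1}$. Appendix A 1 gives

$$\mathcal L^e=(S_\theta\mathcal L_0S_\theta^{-1})^e+V^e+O(|\theta_e||V^e|). \tag{C4}$$

Let $C_e'\succeq0$ be the Kossakowski matrix of $\mathcal L_e$. Because diagonals are gauge invariant, its weak rate is

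$$t_e:=\operatorname{tr}\Pi_eC_e'=\xi_e+\operatorname{tr}\Pi_eV^e.$$

Positivity gives $|\Pi_eC_e'\Pi_e|\le t_e$ and $|C_e'\Pi_e|^2\le Kt_e$. Put $z_e=\xi_e+t_e+|V^e|^2$. We claim that

$$|\theta_e|^2\le Kz_e,\qquad |D_e(\theta)+\Pi_eV^e\Pi_e|\le Kz_e. \tag{C5}$$

Indeed, the weak columns of Eq. (C4) give $|C_e(\theta)\Pi_e|^2\le Kz_e$, and (iii) yields the first bound. The weak block gives

$$\Pi_eC_e'\Pi_e=\Pi_eC_e\Pi_e+D_e(\theta)+\Pi_eV^e\Pi_e+O(|\theta_e|^2+|V^e|^2),$$

which yields the second.

Similarly, $f(M)-f(M_0)=\ell(\theta)+f(V)+O(z_o)$. Define the linear functional $\Phi(V)=f(V)-\sum_e\operatorname{tr}Y_eV^e$. Equations (C2) and (C5) imply, for a constant $K_1$ and every model,

$$\pm\big[f(M)-f(M_0)\big]\le r_0+2K_1\sum_ew_e\xi_e+\Big[\pm\Phi(V)+K_1\sum_ew_e\big(\operatorname{tr}\Pi_eV^e+|V^e|^2\big)\Big]. \tag{C6}$$

The unknown gauge field no longer appears.

### 3. Estimation at a fixed duration

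Consider a round of Sec. V B. For Pauli labels $R,Q$, form the following statistic from the shot of duration $\tau$. It is zero unless the preparation bases agree with $Q$ on its support and the measurement bases agree with $R$ on its support. Otherwise it is $3^{\operatorname{wt}R+\operatorname{wt}Q}$ times the product of the corresponding input and output signs. Its mean is

$$m_{RQ}=q_Q\,(e^{\tau G})_{RQ},\qquad q_Q=\prod_{j\in\operatorname{supp}Q}a_jb_j, \tag{C7}$$

where $\mathcal X_{RQ}=2^{-n}\operatorname{Tr}[R\,\mathcal X(Q)]$. The zero-duration statistic with $R=Q=Z_j$ has mean $m_j=a_jb_j\ge l^2$.

Let the vector $m$ collect the $m_j$ and those $m_{RQ}$ for which $R\ne I$ and both labels lie in one edge. It has at most $Kn$ entries, and each of their statistics is bounded by 81.

**Lemma 2 (Weighted estimation).** *Let $\tau\le1/4$ be a sufficiently small constant. Fix a reference, weights $w_e\ge0$, and real linear functionals $\psi_e$ of norm at most $w_e$. There is a statistic $\Psi$, using total time at most $T/2$, such that in every model*

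$$\sum_e\big[\psi_e(V^e)+w_e|V^e|^2\big]\le\mathbb E\Psi\le\sum_e\psi_e(V^e)+K\|w\|_2\,\eta,\qquad \operatorname{Var}\Psi\le K\delta^2\|w\|_2^2,$$

*where $\eta=\|m-m_0\|_4^2$. Moreover, $(\sum_e|V^e|^4)^{1/2}\le K\eta$.*

*Proof.* *Coordinates.* Let $\mathsf g$ collect the entries $G_{RQ}$ for the label pairs in $m$. For a site or edge $Z$, let $G^{[Z]}$ be the map on $Z$ formed by the entries of $G$ with both labels in $Z$. Then

$$G=\sum_e\Big[G^{[e]}-\sum_{j\in e}\Big(1-\frac1{\deg j}\Big)G^{[j]}\Big]. \tag{C8}$$

To check this, let $G$ be a single trace-annihilating term on an edge $e'$. Then $G^{[e]}$ equals $G$ for $e=e'$, equals $G^{[j]}$ if $e\cap e'=\{j\}$, and vanishes otherwise. Also $G^{[j]}=0$ for $j\notin e'$. Summing gives the identity.

Equation (C8) defines $G(\mathsf g)$, with bounded trace-annihilating edge terms, on a fixed cube that contains the coordinates of all models. It also shows that $V^e$ is a bounded linear function of the entries of $x=\mathsf g-\mathsf g_0$ on edges that meet $e$.

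*Inversion.* In $(G^\dagger)^k(R)$, each successive edge must meet the support built so far. For $\operatorname{wt}R\le4$ there are at most $\Delta^k(k+3)!$ such sequences. For $a=(R,Q)$, consider

$$F_a(\mathsf g):=\tau^{-1}(e^{\tau G}-\mathrm{id})_a=\mathsf g_a+\sum_{k\ge2}\frac{\tau^{k-1}}{k!}(G^k)_a.$$

The $k$th term is a polynomial of degree $k$ whose absolute coefficients sum to at most $\tau^{k-1}K^k$. It involves only coordinates within distance $k+1$ of $a$, and there are at most $K^k$ of these.

Let $J_{ab}$ be the sum of $\tau^{k-1}K^k$ over $k\ge\max\{2,\operatorname{dist}(a,b)-1\}$, with $K$ enlarged to cover first and second derivatives. For small $\tau$, this symmetric matrix has row sums at most $1/2$. With $y=F(\mathsf g)-F(\mathsf g_0)$ and $1+J_0=F'(\mathsf g_0)$, Taylor's theorem gives

$$|J_0|\le J,\qquad |y-x|\le J|x|,\qquad |y-(1+J_0)x|\le Jx^2.$$

In this display and the next two paragraphs, absolute values, squares, and inequalities of vectors and matrices are entrywise.

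Call a nonnegative matrix *summable* if its row and column sums are at most $K$. Such matrices are closed under sums and products and are bounded on $\ell^2$ and $\ell^4$. The matrix $Z=(1-J)^{-1}$ is summable. We obtain $|x|\le Z|y|$, hence $x^2\le2Zy^2$, and also $|x-(1+J_0)^{-1}y|\le ZJx^2$.

By Eq. (C7), $y_a$ is a function of at most three nearby entries of $m$, with bounded first and second derivatives. Put $\mathsf m=m-m_0$. There are therefore a matrix $\mathsf A$ and a summable matrix $Z'$, both independent of the model, with

$$|\mathsf A|\le Z',\qquad |x|\le Z'|\mathsf m|,\qquad x^2+|x-\mathsf A\mathsf m|\le Z'\mathsf m^2.$$

The second bound proves the last assertion of the lemma. The other two give vectors $u$ and $u'\ge0$, independent of the model and of Euclidean norm at most $K\|w\|_2$, such that

$$\Big|\sum_e\psi_e(V^e)-\langle u,\mathsf m\rangle\Big|+\sum_ew_e|V^e|^2\le\langle u',\mathsf m^2\rangle. \tag{C9}$$

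*Covariances.* Let the supports of $(R,Q)$ and $(R',Q')$ be at distance $r\ge1$. The product of their statistics is the statistic of $(RR',QQ')$, and $q_{QQ'}=q_Qq_{Q'}$.

At orders $k$ with $2k+1<r$, no edge meets both growing supports. The Taylor series of $(e^{\tau G})_{RR',QQ'}$ and of $(e^{\tau G})_{RQ}(e^{\tau G})_{R'Q'}$ thus agree at these orders. The covariance is at most $K\sum_{k\ge(r-1)/2}(K\tau)^k$ in magnitude.

At most $K\Delta^r$ indices lie at distance $r$. The zero-duration statistics of different qubits are independent of each other and of the other shot. For small $\tau$, the covariance matrix of a round therefore has operator norm at most $K$ in every model.

*The statistic.* Let $\hat m$ and $\hat m'$ be averages over two independent batches of $\lfloor T/4\tau\rfloor$ rounds, and set

$$\Psi=\langle u,\hat m-m_0\rangle+\sum_bu_b'(\hat m_b-m_{0,b})(\hat m_b'-m_{0,b}).$$

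Its mean is $\langle u,\mathsf m\rangle+\langle u',\mathsf m^2\rangle$. Equation (C9) and $\langle u',\mathsf m^2\rangle\le\|u'\|_2\eta$ give both bounds on the mean.

Given $\hat m$, the statistic is affine in $\hat m'$, and its conditional mean is affine in $\hat m$. Both coefficient vectors have norm at most $K\|w\|_2$. The covariance bound then gives the variance. ∎

### 4. The interval of Theorem 1(b)

Apply Lemma 2, with weights $Kw_e$, to the last bracket of Eq. (C6) for each sign. This gives statistics $\Psi_\pm$, computed from the same data, whose means dominate those brackets. Return

$$\mathcal I=\big[f(M_0)-r_1-\Psi_-,\ f(M_0)+r_1+\Psi_+\big],\qquad r_1=r_0+2K_1\sum_ew_e\xi_e+K_2\delta\|w\|_2,$$

or the empty set if the endpoints cross. For a sufficiently large constant $K_2$, Chebyshev's inequality and Eq. (C6) give coverage $1-\alpha$ in every model.

The terms $\pm\Phi(V)$ cancel in the upper bound on $\mathbb E(\Psi_++\Psi_-)$. Using Eq. (C3) and the variance bound, every model satisfies

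$$\mathbb E_M|\mathcal I|\le K\Big[\mathcal R(T)+\sum_ew_et_e+\|w\|_2\,\eta\Big]. \tag{C10}$$

At the reference, $t_e=\xi_e$ and $\eta=0$. Equation (C3) then proves (b). ∎

### 5. An unknown reference and Theorem 1(c)

Spend time at most $T/2$ on an independent average $\tilde m$ of $\lfloor T/2\tau\rfloor$ rounds. Among the $c$-regular references with vanishing weak rates, choose $\hat M$ that minimizes $\|m(\hat M)-\tilde m\|_4$ to within $\delta^{1/2}$. The choice is measurable because $\tilde m$ takes finitely many values. Apply the interval for $\hat M$ to fresh data. Conditioning on $\tilde m$ shows that it is uniformly valid.

Let the true model $M_0$ be a reference of the same kind, and put $\eta=\|m(M_0)-m(\hat M)\|_4^2$. Each entry of $\tilde m$ has fourth central moment $O(\delta^4)$. Since $n\le T$,

$$\mathbb E\eta^2\le K(n\delta^4+\delta^2)\le K\delta^2. \tag{C11}$$

Define $V$ and $t_e$ for $M_0$ relative to $\hat M$, and put $d_e=|V^e|$. Lemma 2 gives $(\sum_ed_e^4)^{1/2}\le K\eta$. There are two cases on each edge.

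- If the two references have the same weak labels, then $t_e=0$. Equations (C4) and (C5) give $|\mathcal L_0^e-\hat{\mathcal L}^e|\le Kd_e$.
- Otherwise some diagonal entry is zero in one reference and at least $c$ in the other, so $d_e\ge c$.

In both cases, for all $\theta$,

$$t_e\le Kd_e^2,\qquad |D_e(\theta)|\le|\hat D_e(\theta)|+Kd_e|\theta_e|,\qquad |\ell(\theta)-\hat\ell(\theta)|\le Kd_o|\theta_o|.$$

Hence $\varphi_e\le2\hat\varphi_e+Kd_e^2$, and so $\hat\Omega(\delta)\le\Omega(2\delta+K\eta)+K(\delta+\eta)$.

For $s\ge1$ we have $\varphi_e(\theta/s)\le\varphi_e(\theta)/s$, which gives $\Omega(s\delta)\le s\Omega(\delta)$. Thus $\hat{\mathcal R}\le K\mathcal R\,(1+\eta/\delta)$. By Eqs. (C3) and (C10), the conditional expected length is at most

$$K\hat{\mathcal R}\,(1+\eta/\delta)\le K\mathcal R\,(1+\eta/\delta)^2.$$

Equation (C11) completes the proof. ∎

## Appendix D: Evaluation of the precision law

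### 1. Single-qubit noise

Declare all nine weight-two labels weak. Then (ii) holds with $\xi_e=0$. Single-qubit terms remain single-qubit terms under $S_\theta$, and their Hamiltonian parts are unchanged.

By single-qubit Clifford symmetry, Eq. (A1) with $k=0$ applies to each two-qubit Hamiltonian term. Different terms affect different entries. This gives $D_e=0$, and $\ell=0$ for Hamiltonian targets. It also gives $|C_e(\theta)\Pi_e|^2\ge J^2|\theta_e|^2/16$, which is (iii). Theorem 1 now proves Corollary 1. ∎

### 2. The locked model

*Regularity.* We have $C_e\succeq(\lambda-|k|)(I-\Pi_e)+(\xi/4)\Pi_e$, which gives (ii). By Eq. (A1), the weak columns determine the two combinations

$$C_{XY,YX}=\tfrac{ik}2(\sinh\theta_j-\sinh\theta_i),\qquad C_{YI,XZ}+C_{IY,ZX}=-\tfrac h4(\sinh\theta_i+\sinh\theta_j).$$

This gives (iii), with $c$ independent of $\xi$. The only pair of weak labels with product $ZZ$ is $(XY,YX)$, so Eq. (10) follows.

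*Vanishing background.* Let $\xi=0$. Rescaling $\theta$ by constants in Eq. (8) gives $\mathcal R\asymp\delta+\Omega_\Gamma$, where

$$\Omega_\Gamma=\max\{\theta_i:\|\nabla\theta\|_2\le\delta,\ \|\theta\|_4^2\le\delta\}.$$

The function $g$ is continuous and decreasing, and $1/(\Delta+\mu)\le g(\mu)\le1/\mu$. Hence $\mu=\mu_T$ exists, is unique, and obeys $\delta^2/K\le\mu\le1$. Write $g=g(\mu)=\mu/\delta^2$ and $u=(-\nabla^2+\mu)^{-1}\mathbf 1_i$. The maximum principle, summation over sites, and pairing with $u$ give, respectively,

$$0\le u\le g,\qquad \mu\sum_ju_j=1,\qquad \|\nabla u\|_2^2\le g.$$

In particular, $\|\mu u\|_{4/3}\le(\mu g)^{1/4}$. For feasible $\theta$, Hölder's inequality yields

$$\theta_i=\langle\nabla u,\nabla\theta\rangle+\mu\langle u,\theta\rangle\le\delta\sqrt g+\delta^{1/2}(\mu g)^{1/4}=2\sqrt\mu.$$

Conversely, $\theta=\sqrt\mu\,u/g$ has $\theta_i=\sqrt\mu$, and both $\|\nabla\theta\|_2^2$ and $\|\theta\|_4^4$ are at most $\mu/g=\delta^2$. Therefore

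$$\sqrt{\mu_T}\le\Omega_\Gamma\le2\sqrt{\mu_T}. \tag{D1}$$

*Positive background.* Fields that are feasible at $\xi=0$ remain feasible, and so are the constant fields $\pm\sqrt{\xi/2}$.

For the opposite bound, take a feasible $\theta$ and set $\theta_j'=(|\theta_j|-\sqrt{2\xi})_+$. If $\theta_e'\ne0$, then $\varphi_e(\theta)\ge2\xi$, so

$$\varphi_e(\theta')\le\varphi_e(\theta)\le2(\varphi_e(\theta)-\xi)_+.$$

Thus $\theta'$ is feasible at zero background with radius $2\delta$. It follows that $\mathcal R\asymp\sqrt{\mu_T}+\sqrt\xi$. For small $\xi_*$, the additive $\xi$ in Theorem 1(a) is absorbed by $\sqrt\xi$. This proves Eq. (11).

*Tori.* Here

$$g(\mu)=\frac1n\sum_{p\in(2\pi/L)(\mathbb Z/L\mathbb Z)^d}\Big[\mu+\sum_{a=1}^d4\sin^2(p_a/2)\Big]^{-1}.$$

Separate $p=0$ and compare the remaining sum with an integral. For $\mu\le1$, this shows that $g(\mu)$ is comparable to $1/(n\mu)$ plus $\mu^{-1/2}$, $\log(2/\mu)$, or $1$, for $d=1$, $d=2$, or $d\ge3$, respectively. Solving $T\mu=g(\mu)$ gives

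$$\sqrt{\mu_T}\asymp(nT)^{-1/4}+\Lambda_d(T). \tag{D2}$$

This proves Theorem 2. ∎

### 3. Local readout

We use the Lieb–Robinson bound for time-dependent local Lindbladians [21] in the following form. Let the physical edge terms have norm at most one, on a lattice of bounded degree. Let $O(t)$ be the Heisenberg evolution, over time $t$, of an observable supported on a set $X$. Then every generator $\mathcal V_e$ on an edge obeys

$$\|\mathcal V_e^\dagger(O(t))\|\le K|X|\,\|\mathcal V_e\|_\diamond\|O\|\,e^{Kt-\operatorname{dist}(e,X)/K}.$$

Enlarge the readout radius to $r'=r+K_3\log T$, with $K_3$ large. In the construction of Appendix B 2, use the constant field $\vartheta=s(r'^dT)^{-1/4}$ and $q_e=2K_0\vartheta^2$ on every edge. By Eq. (B8) this gives a model for small $s$. By Eq. (A1) its target moves by at least $|k|\vartheta$.

Remove the added noise on edges farther than $2r'$ from $o$. Duhamel's formula and the bound above apply after the gates are moved to the end of the shot. They show that the recorded law of a shot of duration $t\le t_0$ changes by at most $Kte^{-r'/K}$ in total variation. The whole record changes by at most $KTe^{-r'/K}$.

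At most $Kr'^d$ perturbed edges remain, and Lemma 1 bounds their effect by $Ks^2$. For large $K_3$ and small $s$, Eq. (B7) proves Corollary 2. ∎

### 4. Periodic registers

Call a site $j$ *pinned* if $\theta_j$ vanishes on $\ker D_e$ for some incident edge. Each $\ker D_e$ is the plane, a locking line, a coordinate axis, or zero. There are finitely many types of edges, so

$$\sum_e|D_e(\theta)|^2\asymp\sum_{\text{locking}}(\theta_j-r_{ij}\theta_i)^2+\sum_{\text{pinned}}\theta_j^2. \tag{D3}$$

Let $\theta$ be feasible on $\Gamma_L$, and lift it to a bounded field on $\Gamma_\infty$. Consider the cluster of an endpoint $i$ of $o$.

*Clusters that are not soft.* Suppose that the cluster contains a pinned site, or a cycle along which the product of the $r_{ij}$ is not one. Then a fixed finite set of terms in Eq. (D3) gives $|\theta_i|\le K\delta$.

Otherwise the locking equations have a solution $\psi$ on the cluster that vanishes nowhere and is unique up to scale. The translations that preserve the cluster form a group $\mathsf H\cong\mathbb Z^r$. This group has finitely many orbits on the cluster, because any translation between two of its sites preserves it. Each element of $\mathsf H$ multiplies $\psi$ by a scalar.

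If all these scalars have modulus one, then $|\psi|$ takes finitely many values and the cluster is soft. If not, some translation enlarges $|\psi|$. Join $i$ to its translate by a locking path, and concatenate the translates of that path. Along this walk $|\psi|$ grows geometrically. The ratio $\theta/\psi$ changes by $O(\delta/|\psi|)$ at each step and tends to zero. Summing the changes again gives $|\theta_i|\le K\delta$.

*Soft clusters.* On a soft cluster put $u=\theta/\psi$. If both endpoints of $o$ lie in it, a fixed locking path shows that their values of $u$ differ by $O(\delta)$. Choose an endpoint $i_{\mathcal C}$ in each active cluster $\mathcal C$. There are at most two such clusters, and

$$\ell(\theta)=\sum_{\mathcal C\ \text{active}}\ell(\psi_{\mathcal C})\,u(i_{\mathcal C})+O(\delta). \tag{D4}$$

*Upper bound.* If $r=0$, the quartic term gives $|u(i_{\mathcal C})|\le K\delta^{1/2}$.

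If $r\ge1$, put $U(z)=u(i_{\mathcal C}+z)$ for $z$ in a box of side $\lceil T\rceil$ in $\mathsf H$ with a corner at zero. Join neighboring points of the box by translates of fixed locking paths. Each edge is used a bounded number of times, and for large $L$ all these paths embed in $\Gamma_L$. Hence $\|\nabla U\|_2^2+\|U\|_4^4\le K\delta^2$ on the box. Reflect $U$ evenly to an $r$-dimensional torus of twice the side. Equations (D1) and (D2) give $|U(0)|\le K\Lambda_r(T)$.

Together with Eq. (D4), these bounds give $\mathcal R\le K\Lambda_{d_*}(T)$.

*Lower bound.* For $d_*\ge3$, use $\mathcal R\ge\delta$. Otherwise take an active cluster of dimension $d_*$, and define on $\mathbb Z^{d_*}$

$$U(z)=\begin{cases}\delta^{1/2},&d_*=0,\\[2pt] \delta^{2/3}\,(1-\delta^{2/3}|z|)_+,&d_*=1,\\[2pt] \delta\,(\log b)^{-1/2}\Big(\log\dfrac b{1+|z|}\Big)_+,\quad b=2\delta^{-1/2},&d_*=2.\end{cases}$$

In each case $\|\nabla U\|_2^2+\|U\|_4^4\le K\delta^2$ and $U(0)\asymp\Lambda_{d_*}(T)$.

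Set $u(j+z)=U(z)$ for $j$ in a set of orbit representatives that contains $i_{\mathcal C}$. Put $\theta=\psi u$ on the cluster and $\theta=0$ elsewhere. This field has finite support, so it descends to $\Gamma_L$ for large $L$. By Eq. (D3), a small constant multiple of $\pm\theta$ is feasible. Equation (D4) and $\mathcal R\ge\delta$ give $\mathcal R\ge\Lambda_{d_*}(T)/K$.

Theorem 1 now proves Theorem 3. ∎

## References

[1] E. Bairey, I. Arad, and N. H. Lindner, Learning a local Hamiltonian from local measurements, Phys. Rev. Lett. **122**, 020504 (2019).

[2] J. Haah, R. Kothari, and E. Tang, Optimal learning of quantum Hamiltonians from high-temperature Gibbs states (2021), arXiv:2108.04842.

[3] D. Stilck França, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, Efficient and robust estimation of many-qubit Hamiltonians, Nat. Commun. **15**, 311 (2024).

[4] I. Arad, Z. Chen, N. Guo, P. Rebentrost, and Z. Yu, Near-optimal learning of local Lindbladians (2026), arXiv:2606.20535.

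[5] T. Möbus, T. Bergamaschi, D. Stilck França, and C. Rouzé, Robust structure learning of $k$-local Lindbladians (2026), arXiv:2606.23652.

[6] L. Lewis, E. Tang, and J. Wright, Learning the structure of open quantum systems (2026), arXiv:2606.30358.

[7] E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout, Gate set tomography, Quantum **5**, 557 (2021).

[8] S. Chen, Y. Liu, M. Otten, A. Seif, B. Fefferman, and L. Jiang, The learnability of Pauli noise, Nat. Commun. **14**, 52 (2023).

[9] S. T. Flammia, S. D. Sinha, and Y. Tong, Gauge freedom and efficient algorithms for Lindbladian learning (2026), arXiv:2609.35265.

[10] Z. Xu, G. Liu, and S. Chen, SPAM-robust learnability of quantum dynamics (2026), arXiv:2611.05561.

[11] Y. Pan, M. H. Tsai, H. Jiang, J. Chen, W. Zhang, I. Lyngaas, Y. Wang, and T. Liu, Precision limits of Hamiltonian learning for quantum processors under calibration uncertainty, Research Square (2026), doi:10.21203/rs.3.rs-11695581/v1.

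[12] P. Barooah and J. P. Hespanha, Estimation on graphs from relative measurements, IEEE Control Syst. Mag. **27**(4), 57 (2007).

[13] O. D. Jones, Transition probabilities for the simple random walk on the Sierpinski graph, Stoch. Process. Appl. **61**, 45 (1996).

[14] T. T. Cai and M. G. Low, An adaptation theory for nonparametric confidence intervals, Ann. Stat. **32**, 1805 (2004).

[15] S. Zhou, M. Zhang, J. Preskill, and L. Jiang, Achieving the Heisenberg limit in quantum metrology using quantum error correction, Nat. Commun. **9**, 78 (2018).

[16] R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă, The elusive Heisenberg limit in quantum-enhanced metrology, Nat. Commun. **3**, 1063 (2012).

[17] J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions, Z. Wahrsch. Verw. Gebiete **56**, 469 (1981).

[18] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

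[19] D. L. Donoho, Statistical estimation and optimal recovery, Ann. Stat. **22**, 238 (1994).

[20] P. J. Bickel and Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā A **50**, 381 (1988).

[21] T. Barthel and M. Kliesch, Quasilocality and efficient simulation of Markovian quantum dynamics, Phys. Rev. Lett. **108**, 230504 (2012).
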